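\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\dd}{\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\law}{\operatorname{law}}
\newcommand{\mmid}{\mathbin{\|}}
\newcommand{\ts}{\tilde{\mathsf s}}
\newcommand{\piap}{\pi^{\mathsf{approx}}}

\title{A short proof that sublinear iterations suffice for DDPMs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
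\citet{ZHH25} proved that the randomized midpoint discretization of a denoising
diffusion probabilistic model (DDPM) needs only $\widetilde O(\sqrt d/\eps)$
steps when the score estimate is accurate and suitably Lipschitz. Their proof
extends the shifted composition framework to time-varying coefficients. We give
a short, self-contained proof of the same theorem. We add an explicit martingale
to the true reverse process and show, by an induction that uses only the
triangle inequality, that a small drift in the noise makes the sampler follow
this perturbed path. The Cameron--Martin formula then gives the result. The
argument works for every fixed choice of midpoints, so it needs neither their
randomness nor the truncation imposed in the original analysis. It also gives
explicit constants and fewer logarithmic factors.
\end{abstract}

\section{Introduction}

Diffusion models \citep{HJA20,Song21} draw samples by discretizing the time
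reversal of a noising process. For the stochastic samplers, known as DDPMs, the
basic theory is short: Girsanov's theorem bounds the $\KL$ error by the
mean-square difference between two drifts \citep{Chen23}. In dimension $d$, this
argument gives a complexity of $\widetilde O(d/\eps^2)$ steps
\citep{Ben24,CDG25}.

\citet{ZHH25} lowered this to $\widetilde O(\sqrt d/\eps)$ for Lipschitz score
estimates, using the randomized midpoint method of \citet{SL19}. Their proof is
considerably more involved. It estimates the weak and strong local errors of a
truncated version of the scheme and verifies three regularity properties of its
kernel. It then inserts these into the distance recursion of shifted composition
\citep{AC24}, and solves the recursion through a sequence of singular integrals.
This suggests a question.

\begin{center}
\textbf{\emph{Does the sublinear bound have a proof as direct as that of the
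linear one?}}
\end{center}

\subsection{Contributions}

We show that it does, by proving the following slightly stronger form of the main
theorem of \citet{ZHH25}.

\begin{theorem}[Informal, see Theorem~\ref{thm:main}]
Let the data distribution have second moment $O(d)$, and let the score estimate
at time $t$ be $\eps$-accurate in $L^2$ and $O(1/(1-e^{-2t}))$-Lipschitz. Run the
midpoint discretization of the DDPM with any midpoints, random or not, chosen
independently of the sampler's noise. After $\widetilde O(\sqrt d/\eps)$ steps,
its output is within $\widetilde O(\eps^2)$ in $\KL$ of a law that is within
$\eps$ in $W_2$ of the data.
\end{theorem}

The proof takes as known the time reversal of the Ornstein--Uhlenbeck process,
the Cameron--Martin formula for a constant drift, and the textbook properties of
$\KL$ and $W_2$. It uses no lemma of \citet{ZHH25} and no local error framework.
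Two choices account for the savings.

First, we write down in advance the path that the sampler should follow. It is
the true process plus a multiple of a martingale, whose size is bounded by one
telescoping sum. This takes the place of the distance recursion and its
integrals. Second, we steer the sampler through its noise, and we correct each
score error one step after it occurs. This removes the need for regularity
estimates on the kernel, and with them the truncation of the midpoints.

\subsection{Comparison to prior work}

\paragraph{Auxiliary processes.}
The closest work is \citet{ZHH25}. The algorithm, the assumptions, the step size
schedule and the form of the guarantee are theirs. So is the plan of taking the
intermediate law to be that of a steered copy of the sampler, which they adapt
from \citet{AC24} and which goes back to coupling by change of measure
\citep{ATW06}. They pull the copy toward the true process strongly enough to
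overcome the expansion of the dynamics. Our steering rule does not involve the
Lipschitz constant, and we prove no contraction estimate for the kernel. The
entropy cost of steering (Lemma~\ref{lem:cost}) is a discrete case of a
classical bound \citep{Fol85,Leh13}.

\paragraph{Discretization analyses for DDPMs.}
The martingale property of the score along the reverse process is well known,
and versions of Lemma~\ref{lem:score} underlie \citet{Ben24} and \citet{CDG25}.
The idea that it makes the local errors of an Euler scheme cancel is also known
from Wasserstein analyses; see \citet{AVD25}, \citet{BB25} and \citet{Koi26} for
such analyses of DDPMs. We use the same cancellation in a setting where a
synchronous coupling alone can lose a factor exponential in the Lipschitz
constant. \citet{JZL25} proved that the standard DDPM update, with no midpoint,
attains a $\sqrt d$ rate. Their guarantee is in $\KL$ to the early stopped law,
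and their smoothness hypothesis concerns the true score rather than its estimate.

\paragraph{Midpoint methods in sampling.}
For Langevin dynamics with strongly log-concave targets, \citet{CCLZ26} show that
deterministic midpoint rules can outperform randomized ones. Their proofs use
cancellation at stationarity and Malliavin calculus, and we do not rely on them.

\section{Preliminaries}

\paragraph{Notation.}
We write $\gamma$ for the standard Gaussian measure on $\R^d$, $|\cdot|$ for the
Euclidean norm, and $\|V\| \coloneqq (\E|V|^2)^{1/2}$ for a random vector $V$. We
set $q(h) \coloneqq 2(1-e^{-h}) = 2\int_0^h e^{r-h}\,\dd r$, so that
$h \le q(h) \le 2h$ for $h\in[0,1]$.

\paragraph{Denoising diffusions.}
Let $\dd X^\to_t = -X^\to_t\,\dd t + \sqrt2\,\dd B^\to_t$ be the
Ornstein--Uhlenbeck process started from the data distribution $\pi_0$, and let
$\pi_t$ be its law at time $t$. Fix a horizon $T$. Put
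$Y_t \coloneqq X^\to_{T-t}$, let $(\F_t)$ be the filtration generated by $Y$, and
define
\[
  u_t \coloneqq \nabla\log\frac{\pi_{T-t}}{\gamma}(Y_t)\,, \qquad 0\le t<T\,.
\]
By the time reversal theorem \citep{HP86}, $Y$ is a Markov process that solves
$\dd Y_t = (-Y_t+2u_t)\,\dd t+\sqrt2\,\dd B_t$ on $[0,T)$ for an $(\F_t)$-Brownian
motion $B$. In integrated form, for $s\le t<T$,
\begin{equation}\label{eq:rev}\tag{rev-OU}
  Y_t = e^{s-t}\,Y_s + 2\int_s^t e^{r-t}\,u_r\,\dd r + \xi_{s,t}\,,
  \qquad \xi_{s,t} \coloneqq \sqrt2\int_s^t e^{r-t}\,\dd B_r\,.
\end{equation}

\paragraph{Algorithm.}
Let $\mathsf s_t(x)$ be an estimate of $\nabla\log\pi_t(x)$, Borel in $(t,x)$,
and put $\ts_t(x)\coloneqq \mathsf s_t(x)+x$. Take a grid $0=t_0<\dots<t_N<T$
with steps $h_k\coloneqq t_k-t_{k-1}$, and midpoints
$m_k \coloneqq t_{k-1}+\tau_k$ with $\tau_k\in[0,h_k]$. The sampler starts from
$X_0\sim\gamma$ and iterates
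\begin{equation}\label{eq:alg}\tag{MD}
\begin{aligned}
  X_k^+ &= e^{-\tau_k}X_{k-1} + q(\tau_k)\,\ts_{T-t_{k-1}}(X_{k-1}) + \xi_k^+\,,\\
  X_k &= e^{-h_k}X_{k-1} + q(h_k)\,\ts_{T-m_k}(X_k^+) + \xi_k\,,
\end{aligned}
\end{equation}
where $\xi_k^+\coloneqq\xi_{t_{k-1},m_k}$ and $\xi_k\coloneqq\xi_{t_{k-1},t_k}$.
Here $X_0$, $B$ and $\tau\coloneqq(\tau_1,\dots,\tau_N)$ are independent. We write
$\hat\pi\coloneqq\law(X_N)$.

The law of $\tau$ is arbitrary. Independent $\tau_k$ with density proportional to
$e^{r}$ on $[0,h_k]$ give Algorithm~1 of \citet{ZHH25}. Restricting this density
to a slightly shorter interval gives the truncated variant that they analyze. The
choice $\tau=0$ gives the exponential Euler scheme.

\section{Results}

We work under the three assumptions of \citet{ZHH25}, writing $\eps$ for their
$\eps_{\mathrm{score}}$ and $\beta$ for their $\tilde\beta_0$. As in their proof,
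$\beta$ is taken to be at least $1$.

\begin{assumption}[Accuracy]\label{as:acc}
For some $\eps\in(0,1]$ and all $t\in(0,T]$,
$\E_{\pi_t}|\mathsf s_t-\nabla\log\pi_t|^2\le\eps^2$.
\end{assumption}

\begin{assumption}[Second moment]\label{as:mom}
$\E_{\pi_0}|\cdot|^2\le \mathtt M_2^2<\infty$. We write
$D\coloneqq d+\mathtt M_2^2$.
\end{assumption}

\begin{assumption}[Smoothness of the estimate]\label{as:lip}
For some $\beta\ge1$ and all $t\in(0,T]$, the map $\ts_t$ is
$\beta/(1-e^{-2t})$-Lipschitz.
\end{assumption}

We use their decaying schedule. For a parameter $\kappa>0$, let
\begin{equation}\label{eq:steps}
  h_k=\kappa\,\ell_k\,,\qquad \ell_k\coloneqq\min\{1,\,T-t_k\}\,,
\end{equation}
that is, $h_k=\kappa\min\{1,(T-t_{k-1})/(1+\kappa)\}$. We stop at the first index
$N$ with $T-t_N\le e^{-T}$.

\begin{theorem}[Main result]\label{thm:main}
Under Assumptions~\ref{as:acc}--\ref{as:lip}, let
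\[
  T\ge 1+\log\frac{D}{\eps^2}\,,\qquad 0<\kappa\le\frac{\eps}{100\,\beta\sqrt D}\,.
\]
Then the schedule \eqref{eq:steps} has $N\le 3T/\kappa$ steps. For every law of
$\tau$, there is a probability measure $\piap$ such that the output of
\eqref{eq:alg} satisfies
\[
  \KL(\piap\mmid\hat\pi)\le 76\,T\eps^2\,,\qquad W_2^2(\piap,\pi_0)\le\eps^2\,.
\]
In particular, for the smallest admissible $T$ and the largest admissible
$\kappa$,
\[
  N\le \frac{300\,\beta\sqrt{d+\mathtt M_2^2}}{\eps}\,
  \Bigl(1+\log\frac{d+\mathtt M_2^2}{\eps^2}\Bigr)\,.
\]
\end{theorem}

\begin{remark}
The main theorem of \citet{ZHH25} asserts
$\KL(\piap\mmid\hat\pi)=\widetilde O((1+\log^2(\beta D))\,\eps^2)$ and
$W_2^2(\piap,\pi_0)=O(\eps^2)$ after at most $\widetilde O(\beta\sqrt D/\eps)$
steps, for $T\asymp 1\vee\log(D/\eps^2)$. Theorem~\ref{thm:main} contains this
statement, both for their algorithm and for its truncated variant. Compared with
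the bounds in their proof, it saves one logarithm in the $\KL$ error and a factor
$\sqrt T$ in the number of steps.
\end{remark}

The complete proof is in Appendix~\ref{app:proofs}.

\section{Technical overview}

This section is for orientation only. Imagine a constant step $h$, an
$L$-Lipschitz score estimate, and a bound $\|u_t\|\le R\approx\sqrt d$. Adding a
drift $w_k$ to the sampler during step $k$ costs $\sum_k h\,\|w_k\|^2$ in $\KL$,
provided that $w_k$ is known when the step begins. We must decide which path to
make the sampler follow.

\paragraph{The target path.}
In step $k$, replacing the integral of $u_t$ by its midpoint value causes an
error $h\zeta_k$. Since $e^{-t}u_t$ is a martingale,
$\sum_k\|\zeta_k\|^2=O(R^2)$. To follow $Y$ itself, the drift would have to
cancel every $\zeta_k$, at a total cost of order $hR^2$. This is the source of
the usual linear dependence on $d$.

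We leave these errors in place. Up to a small bias they are martingale
differences, wherever the midpoints lie, so their running sum $S_k$ has norm only
$O(R)$. We aim for the path $Y_{t_k}+hS_k$. The price is that the score estimate
is queried at distance $O(hR)$ from $Y$, where its error is $\eps+O(LhR)$.
Cancelling that error costs $O(T\eps^2+TL^2h^2R^2)$, which permits
$h\approx\eps/(L\sqrt d)$.

\paragraph{Correcting one step late.}
The score error at the midpoint depends on the noise of the current step, so
$w_k$ cannot cancel it. We let $w_{k+1}$ cancel it instead. In the meantime it
displaces the sampler by $h$ times the score error, which fits within the $O(hR)$
distance already allowed.

\paragraph{Decaying steps.}
With the schedule \eqref{eq:steps}, the target becomes $Y_{t_k}+h_kS_k$, so old
errors are scaled down as the steps shrink. Consecutive steps differ by a factor
of at most $1+\kappa$, and so this rescaling needs an extra drift of only
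$O(\kappa\|S_k\|)$.

\section{Conclusion}

The sublinear bound of \citet{ZHH25} follows from the martingale property of the
score and the Cameron--Martin formula, and it does not depend on how the
midpoints are distributed. Assumptions~\ref{as:acc} and~\ref{as:lip} enter our
proof only through the implication \eqref{eq:near} below, which says that the
estimate stays accurate near the true path. It would be interesting to verify
that implication under a local smoothness condition.

\begin{thebibliography}{99}\small

\bibitem[Altschuler and Chewi(2024)]{AC24}
J.~M. Altschuler and S.~Chewi.
Shifted composition III: local error framework for KL divergence.
arXiv:2412.17997, 2024.

\bibitem[Arnaudon et~al.(2006)]{ATW06}
M.~Arnaudon, A.~Thalmaier, and F.-Y. Wang.
Harnack inequality and heat kernel estimates on manifolds with curvature
unbounded below. \emph{Bull. Sci. Math.}, 130, 2006.

\bibitem[Arsenyan et~al.(2025)]{AVD25}
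V.~Arsenyan, E.~Vardanyan, and A.~Dalalyan.
Assessing the quality of denoising diffusion models in Wasserstein distance:
noisy score and optimal bounds. arXiv:2506.09681, 2025.

\bibitem[Benton et~al.(2024)]{Ben24}
J.~Benton, V.~De~Bortoli, A.~Doucet, and G.~Deligiannidis.
Nearly $d$-linear convergence bounds for diffusion models via stochastic
localization. In \emph{ICLR}, 2024.

\bibitem[Beyler and Bach(2025)]{BB25}
E.~Beyler and F.~Bach.
Convergence of deterministic and stochastic diffusion-model samplers: a simple
analysis in Wasserstein distance. arXiv:2508.03210, 2025.

\bibitem[Chen et~al.(2026)]{CCLZ26}
F.~Chen, S.~Chewi, J.~Lu, and M.~S. Zhang.
Sharp dimensional analysis of midpoint methods for Langevin sampling.
arXiv:2610.06308, 2026.

\bibitem[Chen et~al.(2023)]{Chen23}
S.~Chen, S.~Chewi, J.~Li, Y.~Li, A.~Salim, and A.~R. Zhang.
Sampling is as easy as learning the score: theory for diffusion models with
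minimal data assumptions. In \emph{ICLR}, 2023.

\bibitem[Conforti et~al.(2025)]{CDG25}
G.~Conforti, A.~Durmus, and M.~Gentiloni~Silveri.
KL convergence guarantees for score diffusion models under minimal data
assumptions. \emph{SIAM J. Math. Data Sci.}, 7, 2025.

\bibitem[F\"ollmer(1985)]{Fol85}
H.~F\"ollmer.
An entropy approach to the time reversal of diffusion processes.
In \emph{Stochastic Differential Systems: Filtering and Control}. Springer, 1985.

\bibitem[Haussmann and Pardoux(1986)]{HP86}
U.~G. Haussmann and \'E.~Pardoux.
Time reversal of diffusions. \emph{Ann. Probab.}, 14, 1986.

\bibitem[Ho et~al.(2020)]{HJA20}
J.~Ho, A.~Jain, and P.~Abbeel.
Denoising diffusion probabilistic models. In \emph{NeurIPS}, 2020.

\bibitem[Jiao et~al.(2025)]{JZL25}
Y.~Jiao, Y.~Zhou, and G.~Li.
Optimal convergence analysis of DDPM for general distributions.
arXiv:2510.27562, 2025.

\bibitem[Koike(2026)]{Koi26}
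Y.~Koike.
Wasserstein bounds for denoising diffusion probabilistic models via the F\"ollmer
process. arXiv:2605.18069, 2026.

\bibitem[Lehec(2013)]{Leh13}
J.~Lehec.
Representation formula for the entropy and functional inequalities.
\emph{Ann. Inst. Henri Poincar\'e Probab. Stat.}, 49, 2013.

\bibitem[Shen and Lee(2019)]{SL19}
R.~Shen and Y.~T. Lee.
The randomized midpoint method for log-concave sampling. In \emph{NeurIPS}, 2019.

\bibitem[Song et~al.(2021)]{Song21}
Y.~Song, J.~Sohl-Dickstein, D.~P. Kingma, A.~Kumar, S.~Ermon, and B.~Poole.
Score-based generative modeling through stochastic differential equations.
In \emph{ICLR}, 2021.

\bibitem[Zhang et~al.(2025)]{ZHH25}
M.~S. Zhang, S.~Huan, J.~Huang, N.~M. Boffi, S.~Chen, and S.~Chewi.
Sublinear iterations can suffice even for DDPMs. arXiv:2511.04844, 2025.

\end{thebibliography}

\appendix

\section{Deferred proofs}\label{app:proofs}

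Until the last paragraph of the proof, the midpoints $\tau$ are fixed and
deterministic.

\subsection{Preliminary lemmas}

Both lemmas here are standard. We prove them for completeness.

\begin{lemma}[The score process]\label{lem:score}
For $0\le s\le t<T$,
\[
  \|u_s\|^2\le\frac{D}{T-s}\,,\qquad
  \E[u_t\mid\F_s]=e^{t-s}u_s\,,\qquad
  \|u_t-u_s\|^2\le\|u_t\|^2-\|u_s\|^2\,.
\]
\end{lemma}

\begin{proof}
For $s<t\le T$, we have $Y_s=cY_t+\sigma G$, where $c=e^{s-t}$, $\sigma^2=1-c^2$,
and $G\sim\gamma$ is independent of $Y_t$. Thus $\pi_{T-s}$ is a convolution. Put
$\rho_s\coloneqq\nabla\log\pi_{T-s}(Y_s)=u_s-Y_s$. Differentiating the Gaussian
factor of the convolution gives $\rho_s=-\E[G\mid Y_s]/\sigma$, and hence
\[
  u_s=\E\Bigl[cY_t-\frac{c^2}{\sigma}\,G\Bigm|Y_s\Bigr]
     =c\,\E[Y_t\mid Y_s]+c^2\rho_s\,.
\]
For $t=T$, Jensen's inequality gives
$\|u_s\|^2\le c^2\mathtt M_2^2+c^4d/\sigma^2\le D/(e^{2(T-s)}-1)$, which implies
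the first claim. For $t<T$, the density $\pi_{T-t}$ has a bounded gradient, and
differentiating that factor instead gives $c\rho_s=\E[\rho_t\mid Y_s]$. So
$u_s=c\,\E[u_t\mid Y_s]$, which is the second claim because $Y$ is Markov. It
follows that $\E\langle u_t,u_s\rangle\ge\|u_s\|^2$, which is the third.
\end{proof}

Given square-integrable, $\F_{t_{k-1}}$-measurable vectors $w_k$, define the
\emph{steered sampler} by $Z_0\coloneqq Y_0$ and
\begin{equation}\label{eq:steered}
\begin{aligned}
  Z_k^+ &= e^{-\tau_k}Z_{k-1}
     + q(\tau_k)\,\bigl(\ts_{T-t_{k-1}}(Z_{k-1})+w_k\bigr) + \xi_k^+\,,\\
  Z_k &= e^{-h_k}Z_{k-1}
     + q(h_k)\,\bigl(\ts_{T-m_k}(Z_k^+)+w_k\bigr) + \xi_k\,.
\end{aligned}
\end{equation}
It is driven by the same Brownian motion as $Y$.

\begin{lemma}[Cost of steering]\label{lem:cost}
$\KL(\law(Z_N)\mmid\hat\pi)\le\KL(\pi_T\mmid\gamma)+\sum_{k=1}^N h_k\|w_k\|^2$.
\end{lemma}

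\begin{proof}
Let $\nu_k\coloneqq\law(\xi_k^+,\xi_k)$. The output $X_N$ is a fixed function of
$X_0$ and the $N$ noise pairs, whose joint law is
$\gamma\otimes\nu_1\otimes\dots\otimes\nu_N$. The vector $Z_N$ is the same
function of $Y_0$ and the pairs
$\eta_k\coloneqq(\xi_k^++q(\tau_k)w_k,\ \xi_k+q(h_k)w_k)$.

The pair $\eta_k$ is obtained from $(\xi_k^+,\xi_k)$ by giving $B$ the drift
$\sqrt2\,w_k$ on $[t_{k-1},t_k]$. By the Cameron--Martin formula, Brownian motion
with constant drift $v$ on an interval of length $h$ has divergence $h|v|^2/2$
from Wiener measure. Data processing therefore gives
$\KL(\law(\eta_k\mid\F_{t_{k-1}})\mmid\nu_k)\le h_k|w_k|^2$. Since
$Y_0,\eta_1,\dots,\eta_{k-1}$ are $\F_{t_{k-1}}$-measurable, convexity yields
\[
  \E\,\KL\bigl(\law(\eta_k\mid Y_0,\eta_1,\dots,\eta_{k-1})\mmid\nu_k\bigr)
  \le h_k\|w_k\|^2\,.
\]
Sum these bounds by the chain rule, and apply data processing once more.
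\end{proof}

\subsection{The quadrature errors}

Set $\ell_0\coloneqq1$ and $h_0\coloneqq\kappa$. Since
$0\le\ell_{k-1}-\ell_k\le h_k$, we have $h_k\le h_{k-1}\le(1+\kappa)h_k$; also
$h_k\le\kappa\le1/100$. We measure all quantities against the two non-decreasing
sequences
\[
  R_k\coloneqq\sqrt{D/\ell_k}\,,\qquad \eps_k\coloneqq\eps/\sqrt{\ell_k}\,.
\]
By Lemma~\ref{lem:score} and the choice of $\kappa$,
\begin{equation}\label{eq:scales}
  \|u_t\|\le R_k\ \text{ for }t\le t_k\,,\qquad
  100\,\beta\kappa R_k\le\eps_k\le R_k\,.
\end{equation}
Define the quadrature error of step $k$, its bias, and the centered sum (with
$S_0\coloneqq0$) by
\[
  \zeta_k\coloneqq\frac{2}{h_k}\int_{t_{k-1}}^{t_k}e^{t-t_k}\,(u_{m_k}-u_t)\,\dd t\,,
  \qquad b_k\coloneqq\E[\zeta_k\mid\F_{t_{k-1}}]\,,
  \qquad S_k\coloneqq\sum_{j=1}^k(\zeta_j-b_j)\,.
\]

\begin{lemma}[Cancellation]\label{lem:quad}
$\|S_k\|\le 2R_k$ and $\|b_k\|\le4\kappa R_k$.
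\end{lemma}

\begin{proof}
By Lemma~\ref{lem:score}, $\|u_t\|$ is non-decreasing and
$\|\zeta_j\|^2\le4\,(\|u_{t_j}\|^2-\|u_{t_{j-1}}\|^2)$. Martingale differences are
orthogonal, so
$\|S_k\|^2\le\sum_{j\le k}\|\zeta_j\|^2\le4\|u_{t_k}\|^2\le 4R_k^2$. By the same
lemma, for $t\in[t_{k-1},t_k]$, the vector $\E[u_{m_k}-u_t\mid\F_{t_{k-1}}]$ is
$u_{t_{k-1}}$ times a scalar of modulus at most $e^{h_k}-1\le2\kappa$. This gives
the bound on $b_k$.
\end{proof}

\subsection{Following the perturbed path}

We steer toward $Y_{t_k}+h_kS_k$ by defining $w_k$ recursively through
\begin{equation}\label{eq:drift}
  q(h_k)\,w_k\coloneqq h_kS_{k-1}-e^{-h_k}\,(Z_{k-1}-Y_{t_{k-1}})\,.
\end{equation}
This vector is $\F_{t_{k-1}}$-measurable, as Lemma~\ref{lem:cost} requires.

\begin{lemma}[Tracking]\label{lem:track}
For $1\le k\le N$, we have $\|w_k\|\le5\eps_k$ and $\|Z_k-Y_{t_k}\|\le6h_kR_k$.
\end{lemma}

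\begin{proof}
For $t\in[t_{k-1},t_k]$ we have $1-e^{-2(T-t)}\ge\ell_k/2$, so $\ts_{T-t}$ is
$(2\beta/\ell_k)$-Lipschitz by Assumption~\ref{as:lip}. Together with
Assumption~\ref{as:acc} and \eqref{eq:scales}, this shows that for such $t$ and
any random vector $V$,
\begin{equation}\label{eq:near}
  \|V-Y_t\|\le25\,h_kR_k\quad\Longrightarrow\quad
  \|\ts_{T-t}(V)-u_t\|\le\eps+50\,\beta\kappa R_k\le\tfrac32\,\eps_k\,.
\end{equation}
Define $\delta_k$ by $Z_k-Y_{t_k}=h_k(S_k+\delta_k)$. We show by induction that
$\|\delta_k\|\le4\eps_k$, and obtain the bound on $w_k$ along the way. By
Lemma~\ref{lem:quad}, the bound on $\delta_k$ implies
$\|Z_k-Y_{t_k}\|\le6h_kR_k$. We have $\delta_0=0$. Suppose that
$\|\delta_{k-1}\|\le4\eps_{k-1}$.

\emph{The drift.} The number $\theta\coloneqq e^{-h_k}h_{k-1}/h_k$ lies in
$[1-\kappa,1+\kappa]$, and \eqref{eq:drift} reads
$q(h_k)\,w_k=h_k\,((1-\theta)S_{k-1}-\theta\delta_{k-1})$. Hence
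\[
  \|w_k\|\le2\kappa R_k+4(1+\kappa)\,\eps_k\le5\eps_k\,.
\]

\emph{The midpoint.} We have
$\|Z_{k-1}-Y_{t_{k-1}}\|\le6h_{k-1}R_{k-1}\le7h_kR_k$, so \eqref{eq:near} gives
$\|\ts_{T-t_{k-1}}(Z_{k-1})\|\le R_k+\frac32\eps_k\le3R_k$. Subtracting
\eqref{eq:rev} from the first line of \eqref{eq:steered},
\[
  Z_k^+-Y_{m_k}=e^{-\tau_k}(Z_{k-1}-Y_{t_{k-1}})
  +2\int_{t_{k-1}}^{m_k}e^{t-m_k}\,
   \bigl(\ts_{T-t_{k-1}}(Z_{k-1})+w_k-u_t\bigr)\,\dd t\,.
\]
Thus $\|Z_k^+-Y_{m_k}\|\le7h_kR_k+2h_k\,(3+5+1)\,R_k=25\,h_kR_k$, and
\eqref{eq:near} applies to $Z_k^+$ at time $m_k$.

\emph{The full step.} Subtracting \eqref{eq:rev} from the second line of
\eqref{eq:steered} and using \eqref{eq:drift},
\[
  Z_k-Y_{t_k}=h_kS_{k-1}+h_k\zeta_k
   +q(h_k)\,\bigl(\ts_{T-m_k}(Z_k^+)-u_{m_k}\bigr)\,.
\]
Since $S_{k-1}+\zeta_k=S_k+b_k$, we conclude that
\[
  \|\delta_k\|\le\|b_k\|+2\,\|\ts_{T-m_k}(Z_k^+)-u_{m_k}\|
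  \le4\kappa R_k+3\eps_k\le4\eps_k\,. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\piap\coloneqq\law(Z_N)$.

\emph{Number of steps.} At most $(T-1)/\kappa$ steps have $\ell_k=1$. Each later
step divides $T-t_k$ by $1+\kappa$, and the first of them brings it below $1$. So
there are at most $1+\lceil T/\log(1+\kappa)\rceil\le2+2T/\kappa$ later steps,
and $N\le3T/\kappa$.

\emph{The $\KL$ bound.} Put $a\coloneqq e^{-2T}\le1/2$. The law $\pi_T$ is a
mixture of the Gaussians $\mathcal N(\sqrt a\,x,(1-a)I_d)$ over $x\sim\pi_0$, so
by convexity
\[
  \KL(\pi_T\mmid\gamma)
  \le\tfrac12\bigl(a\,\mathtt M_2^2-d\,(a+\log(1-a))\bigr)\le aD\le\eps^2\,.
\]
Since $h_k\eps_k^2=\kappa\eps^2$, Lemmas~\ref{lem:cost} and~\ref{lem:track} give
\[
  \KL(\piap\mmid\hat\pi)\le\eps^2+25\,N\kappa\,\eps^2\le76\,T\eps^2\,.
\]

\emph{The $W_2$ bound.} We have $\ell_N=T-t_N\le e^{-T}\le\eps^2/(eD)$. The vector
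$Y_{t_N}$ is obtained from $Y_T\sim\pi_0$ by running the forward process for time
$\ell_N$, so $\|Y_{t_N}-Y_T\|^2\le\ell_N^2\mathtt M_2^2+2\ell_Nd\le2D\ell_N$. By
Lemma~\ref{lem:track},
\[
  W_2(\piap,\pi_0)\le\|Z_N-Y_{t_N}\|+\|Y_{t_N}-Y_T\|
  \le(6\kappa+\sqrt2)\sqrt{D\ell_N}\le\eps\,.
\]

\emph{Random midpoints.} Both bounds hold for every fixed $\tau$, and the
construction is measurable in $\tau$. If $\tau$ is random, then $\hat\pi$ is the
average over $\tau$ of the corresponding output laws. Let $\piap$ be the same
average of the laws of $Z_N$. The bounds persist because $\KL$ and $W_2^2$ are
jointly convex.
\end{proof}

\end{document}
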